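# One Linear Program of Quasi-Polynomial Size Nearly Implies All Planar Inequalities for Minimum Linear Arrangement

Claude

*Autonomous unpublished manuscript*

Cutting plane bounds for Minimum Linear Arrangement are built from graphs whose optimum is known, such as stars, circuits and trees. Their weak point is separation, which is $\mathcal{NP}$-hard for circuits and, as we show, for trees. We prove that this obstacle can be bypassed at the price of a factor $1+\varepsilon$ and quasi-polynomial time. For fixed $\varepsilon$ and $h$, a single linear program of size $n^{\operatorname{polylog} n}$ implies, up to a factor $1+\varepsilon$, *every* valid inequality whose support has no $K_h$ minor, whatever its coefficients. On an arbitrary graph, it gives a lower bound that is at least $1/(1+\varepsilon)$ times the best bound obtainable from all these inequalities and their projections.

Key words: programming, integer, cutting planes; linear arrangement; lift-and-project; excluded minors; analysis of algorithms

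## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices. An *arrangement* is a bijection $\psi:V\to\{1,\dots,n\}$, and it gives each edge $uv$ the length $d_{uv}=|\psi(u)-\psi(v)|$. The *Minimum Linear Arrangement Problem* (MinLA) asks for the least possible total length, denoted by $\mathrm{LA}(G)$. This is the minimum of $\sum_e d_e$ over the *dominant* $D(G)$, the set of vectors that dominate a convex combination of length vectors.

### 1.1 Literature review

Caprara, Letchford and Salazar-González (2011) obtained strong lower bounds on $\mathrm{LA}(G)$ by *projection*. If $\sum w_{uv}d_{uv}\ge b$ is valid for $D(K_n)$, then $w\ge0$, and replacing each $d_{uv}$ by the length of a $u$–$v$ path in $G$ gives a valid inequality for $D(G)$. They applied this to star, clique, circuit, bipartite, double star and tree inequalities. They separated stars and double stars exactly and used heuristics for the rest. They proved that separation is $\mathcal{NP}$-hard for circuits, projected or not, and left its complexity for trees open.

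The projected star inequalities are the spreading constraints of Even et al. (2000). Rao and Richa (2005) rounded them within $O(\log n)$ in general, and within $O(\log\log n)$ on planar graphs. Semidefinite programming gives the ratio $O(\sqrt{\log n}\log\log n)$ (Charikar et al. 2010, Feige and Lee 2007), and dense graphs admit an approximation scheme (Arora et al. 2002). For recent work on approximability, see Bonnet (2026) and the preprint arXiv:2612.36378.

A hard class of inequalities can sometimes be enforced by a tractable relaxation, as happens with clique inequalities for stable sets (Grötschel et al. 1988). Approximate results of this kind are known for Chvátal–Gomory closures (Bienstock and Zuckerberg 2006, Eisenbrand et al. 2026). Closest in method to ours are the uses of the hierarchy of Sherali and Adams (1990) for stable sets in minor-free graphs (Magen and Moharrami 2009) and for dense assignment problems (Yoshida and Zhou 2014). A lifted program also underlies the algorithm of Cohen-Addad et al. (2021) for planar sparsest cut. We know of no relaxation of subexponential size that was shown to imply even the tree inequalities within $1+\varepsilon$.

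### 1.2 Our contribution

A *$k$-local order* $\mu$ on $V$ assigns to each $Q\subseteq V$ with $|Q|\le k$ a probability distribution on the linear orders of $Q$, consistently under restriction. We call $k$ its *level*. For $u\ne v$, put

$$d^\mu_{uv}=1+\sum_{z\ne u,v}\Pr[z\text{ lies between }u\text{ and }v].$$

Let $R_k(G)$ be the set of $d\in\mathbb R^E$ that dominate $d^\mu$ on $E$ for some $k$-local order $\mu$. It is described by a linear program (LP) of size $n^{O(k)}$. The *support* of an inequality is the graph formed by the pairs with nonzero coefficient.

**Theorem 1** *There is an absolute constant $a$ with the following property. Let $n\ge2$, $h\ge3$, $0<\varepsilon\le1/2$ and*

$$k\ge h^2\left(\frac{\log n}{\varepsilon}\right)^{a/\varepsilon}. \tag{1}$$

*If $\sum_e w_ed_e\ge b$ is valid for $D(K_n)$ and its support has no $K_h$ minor, then every $k$-local order $\mu$ satisfies $\sum_e w_ed^\mu_e\ge b/(1+\varepsilon)$.*

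The constraints on $\mu$ do not depend on the inequality. An approximation algorithm for planar graphs receives one weighted graph as its input. Here, one LP handles all labelled planar supports and all weights at once, which is what separation requires.

For a connected graph $G$, let $C_h(G)$ be the set of $d\ge0$ that satisfy all projections of the clique inequalities, of the bipartite inequalities, and of the valid inequalities with $K_h$-minor-free support. For $h=5$, this covers all six classes above, as well as meshes and all other planar supports.

**Theorem 2** *Let $G$ be any connected graph, and let $h$, $\varepsilon$ and $k$ be as in Theorem 1, with the constant $a$ large enough. Then*

$$D(G)\subseteq R_k(G)\qquad\text{and}\qquad(1+\varepsilon)R_k(G)\subseteq C_h(G).$$

*Given a rational vector $d^*$, in time $n^{O(k)}$ times a polynomial in its encoding length, one can either find an inequality valid for $D(G)$ that $d^*$ violates, or certify that $(1+\varepsilon)d^*\in C_h(G)$.*

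The inequality found need not have minor-free support. We also prove that exact separation of the (non-projected) tree inequalities is $\mathcal{NP}$-hard.

Section 2 collects basic properties of the relaxation. Section 3 proves Theorem 1, Section 4 treats separation, and Section 5 concludes.

### 1.3 Notation

We write $\log$ for the logarithm to base 2, and $w(M)$ for the total weight of an edge set $M$. In an order $\preceq$, a vertex $z$ *cuts* the pair $uv$ if exactly one of $u\preceq z$ and $v\preceq z$ holds. Thus $d^\mu_{uv}=\sum_{z}\Pr[z\text{ cuts }uv]$. All constants hidden in $O(\cdot)$ are absolute.

## 2. The Linear Programming Relaxation

### 2.1 Local orders

A distribution on arrangements induces a local order of every level, so $D(G)\subseteq R_k(G)$. For $k\ge4$ and fixed $z$, the numbers $\Pr[z\text{ cuts }uv]$ satisfy the triangle inequality, and hence so does $d^\mu$.

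Let $\sigma$ be an order of $Q$ that has positive probability. Conditioning on $\sigma$ gives a $(k-|Q|)$-local order $\mu^\sigma$, whose probabilities we denote by $\Pr^\sigma$. Averaging $\mu^\sigma$ over $\sigma$ recovers $\mu$ at that level.

**Example 1** Consider a star with $n-1\ge k$ leaves, where $k\ge4$ is even. Order any $k$ leaves uniformly at random and put the center in the middle. The restrictions of these distributions form a $k$-local order, of total length $n-1+\binom{n-1}{2}\frac{k-2}{2(k-1)}$. Its ratio to the optimum $\lfloor n^2/4\rfloor$ tends to $1-1/(k-1)$ as $n$ grows. So Theorem 1 needs level $\Omega(1/\varepsilon)$ even for stars.

### 2.2 Instances with terminals

An *instance* consists of a set $S$ of $N\le n$ vertices, two terminals $s$ and $t$, and edges on $S\cup\{s,t\}$ with positive weights $w_e$. Parallel edges are allowed, and the graph induced by $S$ must have no $K_h$ minor. Every order of $S$ is extended by placing $s$ first and $t$ last. For a local order on $S$, put

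$$\ell(u,v)=\frac1N\sum_{z\in S}\Pr[z\text{ cuts }uv],\qquad W=\sum_e w_e\,\ell(e).$$

We call $W$ the *mean cost* and $NW$ the *cost*. The function $\ell$ is a semimetric bounded by 1, and distinct vertices of $S$ are at distance at least $1/N$. The *share* of a subset of $S$ is its size divided by $N$.

An ordered partition of $S$ into blocks gives one instance per block. Edge ends in earlier blocks move to $s$, ends in later blocks move to $t$, and loops are dropped. If linear orders of the blocks are concatenated, their costs add up.

## 3. A Rounding Procedure

We round a local order to an arrangement by alternating two operations. *Anchoring* makes the order nearly deterministic at the scale of the instance. *Splitting* then divides the instance into small blocks.

It suffices to prove Theorem 1 with the factor $1+O(\varepsilon)$, for $\varepsilon$ below an absolute constant. Put $L=\lceil\log n\rceil$ and

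$$\beta^{-1}=\left\lceil(2L/\varepsilon)^{1/\varepsilon}\right\rceil,\qquad\gamma=2\beta^{\varepsilon},$$

$$r=\beta^7,\qquad\delta=\beta^{29},\qquad q=\delta^{-12},\qquad N_0=\delta^{-18},\qquad\kappa=h^2\beta^{-523}.$$

Then $\beta\le\gamma\le\varepsilon/L$, and $\beta$ is smaller than any absolute constant that we need. The exponents have not been optimized.

### 3.1 Short paths as separators

The excluded minor is used only in this subsection. The next argument is that of Alon et al. (1990) and Plotkin et al. (1994), combined with region growing (Leighton and Rao 1999).

**Proposition 1** *Consider a $K_h$-minor-free graph on $N$ vertices, with edge weights $w$ and edge lengths $\ell$ such that $W=\sum_e w_e\ell(e)>0$. For any $\Delta>0$, one can delete edges of total weight at most $4W\ln(N+1)/\Delta$, and the vertices of at most $h^2$ paths of length at most $\Delta$, so that every remaining component has at most $N/2$ vertices.*

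**Proof.** We maintain a set of deleted edges and a family $\mathcal T$ of disjoint, connected, pairwise adjacent vertex sets. Each member of $\mathcal T$ is a union of at most $h$ paths of length at most $\Delta$. Since there is no $K_h$ minor, $|\mathcal T|<h$.

Suppose that removing the deleted edges and the members of $\mathcal T$ leaves a component $U$ with more than $N/2$ vertices. Discard from $\mathcal T$ every member with no neighbour in $U$. This leaves $U$ a component.

If $U$ has diameter at most $\Delta$ in its own path metric, choose $v\in U$ and join it by shortest paths in $U$ to a neighbour of each member of $\mathcal T$. Add the union of these paths to $\mathcal T$, or add $\{v\}$ if $\mathcal T$ is empty.

Otherwise, $U$ contains two disjoint balls of radius $\Delta/2$. One of them, centered at $v$ say, has at most $N/2$ vertices. Let $c(x)$ be the weight of the edges of $U$ that leave the ball of radius $x$ about $v$, and put $f(x)=W/N+\int_0^xc$. Since $f(x)\le(N+1)f(0)$, some $x\le\Delta/2$ satisfies $c(x)\le2f(x)\ln(N+1)/\Delta$. Delete the edges of $U$ that leave this ball.

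In both cases the next large component, if there is one, is a proper subset of $U$. In the second case it avoids the ball. The integral in $f(x)$ is at most the sum of $w_e\ell(e)$ over the edges of $U$ that meet the ball. Hence the values $f(x)$ used in the whole process add up to at most $2W$. □

**Corollary 1** *Consider an instance with $N\ge N_0$ and a local order of level at least 4 and mean cost $W>0$. There are an edge set $E_0$ with $w(E_0)\le\beta W$, a set $H\supseteq\{s,t\}$ of at most $h^2\beta^{-41}$* hubs, *and at most $3/\delta$ disjoint* groups *$C\subseteq S\setminus H$, each of share at most $\delta$, such that:*

*(i) every vertex outside the groups is within $\ell$-distance $r$ of a hub;*

*(ii) every edge between two different groups lies in $E_0$.*

**Proof.** Starting with the graph induced by $S$, apply Proposition 1 with $\Delta=\beta^{-3}$ to every component of share above $\delta$, and repeat. There are at most $\lceil\log(1/\delta)\rceil\le1/(4\beta)$ rounds, each treating at most $1/\delta$ disjoint components. Since $\ln(n+1)\le1/\beta$, the deleted edges weigh at most $\beta W$.

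On each deleted path, choose at most $\Delta/r+1$ hubs so that every vertex of the path is within distance $r$ of one. Form the groups from the remaining components, by repeatedly merging two sets of share at most $\delta/2$. □

### 3.2 Anchoring

Conditioning on the order of the hubs nearly fixes the vertices close to them. We round the other vertices independently in each group. Conditioning followed by independent rounding is a known way to respect a global constraint (see Raghavendra and Tan 2012). The additional task here is to keep a local order that is still cheap at all finer scales.

**Proposition 2** *Consider an instance with $N\ge N_0$ and a $k$-local order $\mu$ of mean cost $W>0$, where $k\ge2\kappa$. There are a $(k-\kappa)$-local order $\mu'$ with distances $\ell'$, a set $H'\subseteq S\cup\{s,t\}$ with $|H'|\le\kappa$, and a set $M$ of* marked *edges, each with an end in $S$, such that:*

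*(i) $w(M)\le\beta^{-30}W$;*

*(ii) after the weights in $M$ are divided by $1+8\varepsilon$, the mean cost of $\mu'$ is at most $(1+O(\gamma))W$;*

*(iii) the average of $\ell'(u,H')$ over $u\in S$ is at most $2\beta^5$.*

**Proof.** Take $E_0$, $H$ and the groups from Corollary 1.

*Step 1: loose and tight vertices.* For a group $C$, define $\ell_C$ like $\ell$, with the sum restricted to $z\notin C$. This is a semimetric, and $\ell-\delta\le\ell_C\le\ell$. Put $\varphi(u)=\max\{r,\ell_C(u,H)\}$ for $u\in C$, and $\varphi(u)=r$ outside the groups.

An edge $e=uv\notin E_0$ meets at most one group. If it meets $C$, write $\ell^\circ(e)=\ell_C(e)$. By Corollary 1(i), $|\varphi(u)-\varphi(v)|\le\ell^\circ(e)$.

Given $\rho\ge r$, call $u$ *loose* if $\varphi(u)>\rho$, and *tight* otherwise. Let $E_1$ consist of the edges outside $E_0$ that have a loose end, and put

$$X(\rho)=\sum_{e\in E_1}w_e\,\ell^\circ(e).$$

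The edges of $E_1$ that also have a tight end are *boundary edges*. Let $c(\rho)$ be their total weight.

The function $f(\rho)=\gamma W+\int_\rho^\infty c$ satisfies $\gamma W\le f(\rho)\le\gamma W+X(\rho)\le2W$. If $\rho\,c(\rho)>\var\!\,\varepsilon f(\rho)$ held throughout $[r,r/\beta]$, integration would give $f(r/\beta)<\beta^\varepsilon f(r)\le\gamma W$, which is impossible. So we may fix $\rho\in[\beta^7,\beta^6]$ such that, with $c=c(\rho)$ and $X=X(\rho)$,

$$\rho c\le\varepsilon(X+\gamma W)\le W. \tag{2}$$

Let $Y$ be the set of loose vertices. Hubs are tight, and each tight vertex $v$ has a hub $\eta(v)$ with $\ell(v,\eta(v))\le\rho+\delta\le2\rho$. For a boundary edge $e$, let $\tilde e$ be obtained by replacing its tight end $v$ with $\eta(v)$. For the other edges of $E_1$, let $\tilde e=e$.

*Step 2: a sample.* Choose a uniformly random $q$-subset $Z$ of $S$, and draw an order $\sigma$ of $Z\cup H$ from $\mu$. List $Z$ in this order as $z_1,\dots,z_q$. The *position* of $u$ is $p(u)=1+|\{z\in Z:z\prec u\}|$. Thus $u\preceq z_j$ if and only if $p(u)\le j$. The positions of hubs are determined by $\sigma$.

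Let $\mathcal A$ consist of $S\setminus Y$ and of the sets $C$ and $C\cap Y$ for all groups $C$. Call $(Z,\sigma)$ *good* if, for all $A\in\mathcal A$ and all intervals $R\subseteq[1,q+1]$,

$$\left|\frac1N\sum_{u\in A}{\Pr}^\sigma[p(u)\in R]-\frac{|\{j\in R:z_j\in A\}|}{q}\right|\le\delta^4. \tag{3}$$

We claim that this fails with probability $O(\delta)$. Take a second random $q$-set $Z'\subseteq S\setminus Z$, and extend $\sigma$ to it according to $\mu$. The interleaving of $Z$ and $Z'$ is a uniformly random sequence of $q$ plus signs and $q$ minus signs, independent of the ordered set $Z\cup Z'$. By the reflection principle, the largest absolute partial sum of such a sequence has expectation $O(\sqrt q)$. By exchangeability, the same bound holds for the subsequence lying in $A$.

Now take the conditional expectation given $(Z,\sigma)$. By Jensen's inequality, the maximum over $R$ of the left side of (3) has expectation $O(q^{-1/2}+q/N)=O(\delta^6)$. Markov's inequality and $|\mathcal A|=O(1/\delta)$ prove the claim.

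*Step 3: pieces.* Fix a group $C$. Call $j\in[1,q]$ *foreign* if $z_j\notin C$. For foreign $j$, put

$$b(j)=\sum_{e\in E_1\text{ meeting }C}w_e\,{\Pr}^\sigma[z_j\text{ cuts }\tilde e],\qquad B_C=\frac1q\sum_{j\text{ foreign}}b(j).$$

Averaging over $(Z,\sigma)$ and using the triangle inequality for $\ell_C$, we get

$$\mathbb E\sum_CB_C\le X+2\rho c\le3W. \tag{4}$$

The rest of the construction is carried out only when $(Z,\sigma)$ is good. Call a foreign index *usable* if $b(j)\le B_C/r$. By (3) and Markov's inequality, at most $2\delta q+rq\le2rq$ indices are not usable.

Divide the usable indices into at most $1/r$ consecutive runs, each with at most $rq$ members. In each run, and for each $\lambda\in\{0,rB_C,2rB_C,\dots,B_C/r\}$, *select* the first and the last index with $b(j)\le\lambda$, if there are any. Let the selected indices be $j_1<\dots<j_g$, so that $g\le4/r^3$. They divide $[1,q+1]$ into *ranges*

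$$R_0=[1,j_1],\quad R_1=(j_1,j_2],\quad\dots,\quad R_g=(j_g,q+1],$$

each with at most $4rq$ elements. If $j$ is foreign and not selected, and $j_i$ is the nearest selected index on either side of it, then

$$b(j_i)\le b(j)+rB_C. \tag{5}$$

This is clear if $j$ is not usable. Otherwise, let $\lambda$ be the least listed value with $\lambda\ge b(j)$. The two indices selected for $\lambda$ in the run of $j$ enclose $j$. Any selected index strictly between them was selected for a smaller value, so $b(j_i)\le\lambda$.

Choose a threshold $\theta_C$ uniformly in $(0,1]$. For $x\in(C\cap Y)\cup H$, let $R(x)$ be the range containing the least $j$ with $\Pr^\sigma[p(x)\le j]\ge\theta_C$. The vertices of $C\cap Y$ with a given range form a *piece*.

We have $R(x)=R$ with probability $\Pr^\sigma[p(x)\in R]$. The ranges $R(x)$ and $R(y)$ fall on opposite sides of the division at $j_i$ with probability

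$$\big|{\Pr}^\sigma[x\preceq z_{j_i}]-{\Pr}^\sigma[y\preceq z_{j_i}]\big|\le{\Pr}^\sigma[z_{j_i}\text{ cuts }xy]. \tag{6}$$

*Step 4: the new order.* For each range $R$ of $C$, fix $\delta q$ consecutive indices of $[1,q]$, all within distance $\delta q$ of $R$. Define a measure $\omega_R$ by spreading mass $\delta^4$ uniformly over them, and adding mass $1/q$ at each $j\in R$ with $z_j\in C\cap Y$. Choose the *anchor* of $R$ with probability proportional to $\omega_R$. All thresholds and anchors are independent, given $(Z,\sigma)$.

By (3), the expected share of the piece of $R$ is at most the total mass of $\omega_R$. There are at most $\delta^{-2}$ ranges altogether. Therefore, for each $j\in[1,q]$,

$$\text{the expected share anchored at }j\text{ is at most }\frac{\mathbf 1[z_j\in Y]+\delta}{q}. \tag{7}$$

Obtain $\mu'$ from $\mu^\sigma$ as follows. Remove the loose vertices, and insert each piece with anchor $j$ immediately after the original place of $z_j$. Each piece is contiguous and retains its internal order. Pieces with the same anchor follow a fixed order.

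The new order of a set $Q$ is a function of the old order of $Q\cup Z$, and this rule commutes with restriction. Since $q+|H|\le\kappa$, it defines a $(k-\kappa)$-local order.

Mark the edges of $E_1$ that do not lie inside one piece. Let $H'$ consist of $H$ and one vertex from each nonempty piece.

*Step 5: the cost.* Below, quantities that depend on the construction are set to zero when $(Z,\sigma)$ is not good. We consider four kinds of edges.

(a) The edges of $E_0$ contribute at most $\beta W$ to the mean cost.

(b) Suppose that $u$ and $v$ are tight. A tight vertex cuts $uv$ in the new order exactly when it did in the old one. A vertex anchored at $j$ cuts $uv$ exactly when $z_j$ did. Applying (7) and averaging over $(Z,\sigma)$ gives

$$\mathbb E\,\ell'(u,v)\le(1+\delta)\,\ell(u,v). \tag{8}$$

(c) An unmarked edge $e\in E_1$ is cut only by vertices of its own piece, which belong to its own group. Its expected contribution while unmarked is therefore at most $w_e(\ell(e)-\ell^\circ(e))$.

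(d) It remains to treat the marked edges. By (2), (4) and (6),

$$\mathbb E\,w(M)\le c+4r^{-4}\,\mathbb E\sum_CB_C=O(\beta^{-28})W. \tag{9}$$

Let the *label* $a(u)$ be the anchor of $u$ if $u$ is loose, and $p(u)$ if $u$ is tight. Labels never decrease along the new order.

Let $e\in M$ meet $C$, and write $\tilde e=xy$. Fix a good $(Z,\sigma)$ and all random choices for $C$. A vertex that cuts $xy$ has its label in the closed interval between $a(x)$ and $a(y)$. To bound the share of such vertices, use (3) for the tight ones, (7) for the loose vertices of other groups, and $\delta$ for $C\cap Y$. The conditional expectation of $\ell'(\tilde e)$ is then at most

$$|a(x)-a(y)|/q+3\delta. \tag{10}$$

Let $\hat a_i$ be the element of $R_i$ nearest to its anchor, and put $\hat a(x)=\hat a_i$ when $R(x)=R_i$. Then $|a(x)-\hat a(x)|$ is at most $\delta q$ for a loose vertex, and at most $4rq$ for a hub. By (6), the expectation over $\theta_C$ of $\sum w_e|\hat a(x)-\hat a(y)|$, summed over the edges of $E_1$ meeting $C$, is at most

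$$\sum_{i=1}^g b(j_i)(\hat a_i-\hat a_{i-1})\le qB_C\left(1+r+\frac{2\delta}{r}\right)\le(1+\beta)qB_C. \tag{11}$$

To see the first inequality, charge $b(j_i)$ to each index in $[\hat a_{i-1},\hat a_i)$. These intervals are disjoint. By (5), a foreign index $j$ is charged at most $b(j)+rB_C$. Each of the at most $2\delta q$ other indices is charged at most $B_C/r$.

Finally, a boundary edge with tight end $v$ satisfies $\ell'(e)\le\ell'(\tilde e)+\ell'(v,\eta(v))$. Combining (8)–(11), and then using (2), (4) and $r\le\rho$, we obtain

$$\begin{aligned}\mathbb E\sum_{e\in M}w_e\ell'(e)&\le(1+\beta)(X+2\rho c)+5\delta\,\mathbb E\,w(M)+4rc+2(1+\delta)\rho c\\&\le X+8\rho c+O(\beta)W\\&\le(1+8\varepsilon)X+O(\gamma)W.\end{aligned}$$

After division by $1+8\varepsilon$, the term $X$ is cancelled by the savings in (c). So the discounted mean cost $W'$ has expectation at most $(1+O(\gamma))W$.

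Let $\bar\ell$ be the average in (iii). A loose vertex is within distance $\delta$ of $H'$, and (8) applies to the tight vertices. Hence $\mathbb E\,\bar\ell\le3\beta^6$.

Conditional on $(Z,\sigma)$ being good, the variable

$$W'/W+\beta^{29}w(M)/W+\beta^{-5}\bar\ell$$

therefore has expectation at most $1+O(\gamma)\le2$. An outcome not exceeding this expectation satisfies (i)–(iii). □

### 3.3 Splitting

The next proof uses nested minimizers of submodular functions (Topkis 1978). It also uses an uncrossing argument of the kind behind the decomposition of Sidney (1975).

**Proposition 3** *Consider an instance with $N\ge N_0$ and a $k$-local order $\mu$ of mean cost at most $W$, where $W>0$ and $k\ge2\kappa$. Suppose that $H\subseteq S\cup\{s,t\}$ has at most $\kappa$ elements, and that $\ell(u,H)$ has average at most $2\beta^5$ over $u\in S$. Then $S$ has an ordered partition into blocks of at most $\beta N$ vertices, whose instances have $(k-\kappa)$-local orders of total cost at most $(1+O(\beta))NW$.*

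**Proof.** *Step 1: a nearby linear order.* Let $\eta(u)$ be a nearest element of $H$ to $u$. Draw an order $\sigma$ of $H$ from $\mu$. Let $\tau$ be the linear order that sorts $S$ by $\eta(u)$, breaking ties by a fixed rule. Let $I_z$ be the prefix of $\tau$ ending at $z$, and write $P_z=\{u\in S:u\preceq z\}$. Put

$$\nu(z)=\frac1N\sum_{u\in S}{\Pr}^\sigma[u\in P_z\triangle I_z],\qquad\nu=\frac1N\sum_{z\in S}\nu(z).$$

We claim that $\mathbb E\,\nu=O(\beta^5)$. Take a uniformly random set $T\subseteq S$ of $m=\beta^{-5}$ vertices, and order $T\cup H$ according to $\mu$. For $u\in T$, let $J_u$ be the closed interval between $u$ and $\eta(u)$, and let $n_u=|J_u\cap T|$. Interior points of $J_u$ cut the pair $u\,\eta(u)$, so $\mathbb E\sum_{u\in T}n_u\le4m$.

If $u,z\in T$ are ordered differently from $\tau$, then $J_u$ and $J_z$ intersect. Their ranks in $T$ then differ by at most $2\max\{n_u,n_z\}$. So there are at most $4\sum_un_u$ such pairs. Dividing by $\binom m2$ proves the claim.

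Let $W^\sigma$ be the mean cost of $\mu^\sigma$. The variable $W^\sigma/W+\beta^{-4}\nu$ has expectation at most $1+O(\beta)$. We may thus fix $\sigma$ with

$$W^\sigma\le(1+O(\beta))W,\qquad\nu\le2\beta^4.$$

*Step 2: a chain of cuts.* For $K\subseteq S$, let $F(K)$ be the weight of the edges with exactly one end in $K\cup\{s\}$. Expectations involving $P_z$ are taken under $\mu^\sigma$, one edge or vertex at a time. For example, $NW^\sigma=\sum_z\mathbb E\,F(P_z)$. Submodularity holds edge by edge, so it may be used inside these expectations.

Let $g$ be $F$ plus a modular function, and let $P$ be the union or intersection of $P_z$ with a fixed set. Then

$$\min_K g(K)\le\mathbb E\,g(P). \tag{12}$$

Indeed, for uniform $\theta\in(0,1]$, the set $\{u:\Pr^\sigma[u\in P]\ge\theta\}$ has the same vertex marginals as $P$. It cuts each edge with no greater probability.

Put $\Lambda=\beta^{-3}W$, so that $\Lambda\nu\le2\beta W$. Divide $\tau$ into $p=4/\beta$ intervals of nearly equal size. In the $i$th interval, choose $y$ minimizing $\mathbb E\,F(P_y)+\Lambda\nu(y)$. Call the minimum $c_i$, and write $I_i=I_y$. Then

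$$\sum_ic_i\le2p\,(W^\sigma+\Lambda\nu)=O(W/\beta).$$

Let $K_i$ be an inclusion-minimal minimizer of

$$g_i(K)=F(K)+\Lambda|K\triangle I_i|/N.$$

For $i<j$ we have $I_i\subseteq I_j$, so submodularity gives

$$g_i(K_i\cap K_j)+g_j(K_i\cup K_j)\le g_i(K_i)+g_j(K_j).$$

It follows that $K_i\subseteq K_j$. By (12), $g_i(K_i)\le c_i$, and hence

$$F(K_i)\le c_i,\qquad|K_i\triangle I_i|\le Nc_i/\Lambda=O(\beta^2)N. \tag{13}$$

Put $K_0=\emptyset$ and $K_{p+1}=S$. The blocks are the nonempty sets $K_{i+1}\setminus K_i$. Each has at most $2(N/p+1)+O(\beta^2)N\le\beta N$ vertices. Give each block the restriction of $\mu^\sigma$.

*Step 3: the cost.* A vertex $z\in K_{i+1}\setminus K_i$ now contributes the expectation of $F((P_z\cup K_i)\cap K_{i+1})$. Two applications of submodularity bound this quantity by

$$F(P_z)+\big[F(K_i)-F(P_z\cap K_i)\big]+\big[F(K_{i+1})-F(P_z\cup K_{i+1})\big].$$

The first bracket vanishes for $i=0$. Otherwise, (12) applied to $g_i$ bounds its expectation by $\Lambda\,\mathbb E|I_i\setminus P_z|/N$. If $z\notin I_i$, then $I_i\subseteq I_z$, and this is at most $\Lambda\nu(z)$. If $z\in I_i$, then $z\in I_i\setminus K_i$, and we bound the bracket by $c_i$ instead.

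Symmetrically, the second bracket vanishes for $i=p$. Otherwise, its expectation is at most $\Lambda\nu(z)$ if $z\in I_{i+1}$, and at most $c_{i+1}$ if $z\in K_{i+1}\setminus I_{i+1}$.

By (13), the total cost exceeds $NW^\sigma$ by at most

$$2N\Lambda\nu+\frac N\Lambda\sum_ic_i^2=O(\beta)NW.\qquad\square$$

### 3.4 Proof of Theorem 1

Start with $S=V$, the weighted support of the inequality, and isolated terminals. The cost of $\mu$ is $\Gamma=\sum_ew_ed^\mu_e$. For large enough $a$, condition (1) gives $k\ge(2L+1)\kappa$, even after $\varepsilon$ is rescaled by a constant.

Build a tree of instances by processing each node as follows.

1. Delete every edge that has an end in $S$ and was marked at the ancestor 31 generations above.
2. If $N<N_0$ or the cost is zero, make the node a leaf.
3. Otherwise, apply Proposition 2, divide the marked weights by $1+8\varepsilon$, and apply Proposition 3. The blocks are the children.

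The depth is at most $L$, and each generation lowers the level by $2\kappa$. So the propositions always apply, and the leaves have level at least $\kappa\ge N_0$.

At a leaf with $N<N_0$, the local order is a true distribution, and we choose a linear order of no greater cost. At a leaf of cost zero, every edge joins $s$ to a vertex that is first with probability one, and we place that vertex first. Concatenating the leaf orders gives an arrangement $\psi$.

Each generation increases the total cost by a factor of at most $1+O(\gamma)$, and $\gamma L\le\varepsilon$. Hence the leaves have total cost at most $(1+O(\varepsilon))\Gamma$, and so do the nodes at any one depth. It remains to undo the discounts and the deletions.

Along a path from the root, an edge is marked at most 31 times. Indeed, 31 generations after its first mark, it is either deleted or has no end in the current set. So an original weight is at most $\Theta=(1+8\varepsilon)^{31}$ times the corresponding current weight.

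Consider the edges marked at a node with $N$ vertices and mean cost $W$. Their original weight is at most $\Theta\beta^{-30}W$. After 31 generations, each of them has an end in at most two descendants, and each such descendant has at most $\beta^{31}N$ vertices. Restoring these edges in those descendants costs at most $2\Theta\beta NW$. Summing over all nodes, we find

$$\sum_{uv}w_{uv}|\psi(u)-\psi(v)|\le\Theta(1+2\beta L)(1+O(\varepsilon))\Gamma=(1+O(\varepsilon))\Gamma.$$

The left side is at least $b$, since the inequality is valid. □

## 4. Separation

### 4.1 Exact separation of tree inequalities

The *tree inequality* of a subtree $T$ of $G$ is $\sum_{e\in T}d_e\ge\mathrm{LA}(T)$. Its right side can be computed in polynomial time (Shiloach 1979).

**Proposition 4** *Deciding whether a rational vector $d^*$ violates a tree inequality is $\mathcal{NP}$-hard (under Turing reductions).*

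**Proof.** It is $\mathcal{NP}$-complete to decide whether a graph $G_0$ on $2p$ vertices can be partitioned into two connected sets of size $p$ (Dyer and Frieze 1985). By trying all pairs, we may prescribe vertices $x$ and $y$ that lie in different parts.

Put

$$A=8p^2,\qquad m=32A+1,\qquad f(j)=(j+1)^2/4,\qquad c=(f(m)-A)/m.$$

Then $f(m)-cm=A$. Evaluating at the endpoints and using convexity shows that $f(j)-cj\le-A$ for $1\le j<m$.

Form $G$ by adding a vertex $o$ adjacent to $x$, to $y$, and to one end of each of $m-2$ new paths on $p$ vertices. Let $d^*_e=c+(p-\frac12)A/m$ on the edges at $o$, and $d^*_e=c$ elsewhere.

A tree avoiding $o$ has at most $2p<c$ vertices, so its inequality holds. For a tree $T$ containing $o$, let $m_i$ be the number of components of $T-o$ with at least $i$ vertices. Place these components on alternate sides of $o$, with the smaller ones nearer. If all were paths attached by an end, the cost would be $\sum_i\lfloor f(m_i)\rfloor$. The components inside $G_0$ add at most $4p^2=A/2$. Therefore

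$$\mathrm{LA}(T)-\sum_{e\in T}d^*_e\le\sum_{i:\,m_i>0}\big(f(m_i)-cm_i\big)-\left(p-\tfrac12\right)A\,\frac{m_1}{m}+\frac A2.$$

The right side is negative if $m_1<m$. It is nonpositive if $m_1=m$ and $m_p<m$. So a violated inequality has $m_p=m$, and it yields the required partition.

Conversely, such a partition gives a tree $T$ with $m$ branches of size $p$ at $o$. In any arrangement, the path from the first vertex to the last has length at least $mp$ and meets at most two branches. Removing two branches that contain its edges, and repeating, gives

$$\mathrm{LA}(T)\ge p\,\big(m+(m-2)+\dots+1\big)=pf(m).$$

On the other hand, $\sum_{e\in T}d^*_e=pf(m)-A/2$. □

### 4.2 Approximate separation of projected inequalities

Clique and bipartite inequalities can have large clique minors, so they need a separate argument. A *clique inequality* bounds the total length of the pairs in a set $A$ from below by $\binom{|A|+1}{3}$. A *bipartite inequality* bounds the total length of a copy of $K_{p,p'}$ from below by $\mathrm{LA}(K_{p,p'})$.

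**Proposition 5** *Let $\mu$ be a $k$-local order, where $k$ satisfies (1) with $a$ large enough. Then $d^\mu$ satisfies all clique inequalities, and $(1+\varepsilon)d^\mu$ satisfies all bipartite inequalities.*

**Proof.** In each triple, exactly one vertex lies between the other two. So the sum of $d^\mu$ over the pairs in $A$ is at least $\binom{|A|}2+\binom{|A|}3=\binom{|A|+1}3$.

Now consider $K_{p,p'}$ with $p\le p'$, and put $m=\lceil8/\varepsilon\rceil$. If $p<m$, there is no $K_{m+1}$ minor, and Theorem 1 applies after increasing $a$.

Otherwise, choose a random $m$-subset of each side, and order their union according to $\mu$. Give each vertex an independent uniform representative in the subset of its own side, and sort the vertices by their representatives.

Consider an edge and a third vertex of $K_{p,p'}$. Their three representatives are distinct with probability $1-1/m$, and in that case they form a uniformly random triple with the same pattern of sides. Hence

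$$\mathrm{LA}(K_{p,p'})\le\sum_{e\in K_{p,p'}}d^\mu_e+\frac{pp'(p+p')}{m}.$$

The formula of Juvan and Mohar (1992) gives

$$\mathrm{LA}(K_{p,p'})\ge p\,(3p'^2+6pp'-p^2)/12\ge pp'(p+p')/4.$$

So the sum of $d^\mu$ is at least $(1-\varepsilon/2)\mathrm{LA}(K_{p,p'})\ge\mathrm{LA}(K_{p,p'})/(1+\varepsilon)$. □

**Proof of Theorem 2.** The first inclusion was noted in Section 2.1. Let $d\in R_k(G)$ be witnessed by $\mu$. By the triangle inequality, every $u$–$v$ path of $G$ has $d$-length at least $d^\mu_{uv}$. Theorem 1 and Proposition 5 now give $(1+\varepsilon)d\in C_h(G)$.

Membership of $d^*$ in $R_k(G)$ is a linear feasibility problem of size $n^{O(k)}$. A feasible solution certifies that $(1+\varepsilon)d^*\in C_h(G)$. Otherwise, Farkas' lemma gives an inequality that is valid for $R_k(G)$, hence for $D(G)$, and is violated by $d^*$. □

**Corollary 2** *For fixed $h$ and $\varepsilon$, and any connected graph $G$, one can compute in time $n^{\operatorname{polylog}n}$ a number $\mathrm{LB}$ such that*

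$$\frac1{1+\varepsilon}\,\min\Big\{\sum_{e\in E}d_e:\ d\in C_h(G)\Big\}\le\mathrm{LB}\le\mathrm{LA}(G).$$

*If $G$ itself has no $K_h$ minor, then $\mathrm{LB}\ge\mathrm{LA}(G)/(1+\varepsilon)$.*

**Proof.** Minimize $\sum_ed_e$ over $R_k(G)$. For the last claim, apply Theorem 1 to the inequality $\sum_{e\in E}d_e\ge\mathrm{LA}(G)$. □

## 5. Conclusions

The usual way to strengthen LP bounds for MinLA is to find a family of graphs with known optimum and then to design a separation routine for it. Up to a factor $1+\varepsilon$, one LP of quasi-polynomial size already gives everything that this approach can obtain from supports excluding a fixed minor. The LP needs neither the supports nor the right-hand sides.

The result is theoretical: the level in (1) is far too high for computation. We have not obtained polynomial size. That would follow if a level depending only on $h$ and $\varepsilon$ were enough, and we leave this question open.
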